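# Distributed Output-Feedback Control over Chains of Digital Links: The Optimal Cost at High Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic Gaussian output-feedback control of $N$ systems with lower block triangular dynamics, when each controller can send only discrete messages to the next one. The weights and the noise covariance are positive definite, and each subsystem is stabilizable and detectable. At high entropy rates $r_i$, the least cost over all measurable strategies exceeds the perfect-link optimum by an amount of exact order $\sum_i \mathrm e^{-2r_i/d_i}$. Here $d_i$ is the normal rank of an off-diagonal block of the perfect-link controller. We also find the exact constant in every term under a right-invertibility condition, which requires each system to have at least as many measurements as there are inputs downstream of it.

## 1 INTRODUCTION

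The difficulty of a decentralized control problem depends on what the controllers can tell each other. Nonlinear strategies may beat all linear ones [2], but linear strategies are optimal when the information is partially nested [3]. The search for a linear controller is convex under quadratic invariance [4].

Gattami and Khorsand [1] considered two nested systems with noisy measurements and proposed a controller built from two uncoupled and two coupled Riccati equations. Lessard and Lall [5] solved the continuous-time problem completely, and Lessard and Nayyar [6] treated a finite horizon. Tanaka and Parrilo [7] covered chains of $N$ systems under a solvability assumption. Structural results for multitrees appear in [8], and [9] optimizes communication and control jointly within partially nested patterns.

The controllers in [1], [5]–[8] need links that carry real numbers exactly. With digital links, partial nestedness is lost. A downstream controller no longer knows what its predecessors know, its own measurements become side information, and the plant becomes a second channel, as in [10]. Tradeoffs between rate and cost are well studied for a single controller [11]–[13], also with side information [14]. Those results give bounds for actual codes, or exact answers when rate is measured by directed information.

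In this paper, we extend the theorem of [1] to $N$ systems joined by digital links. Under the assumptions of Section 2, we find the exact order of the additional cost at high rates. Under a further right-invertibility condition, we find its leading constants and construct asymptotically optimal encoders and controllers. The lower bounds cover all measurable strategies, including those that use side information or signal through the plant. We know of no earlier result of this kind for nested output feedback.

The perfect-link part of our theorem is not claimed as new. It is the discrete-time counterpart of [5], [7], and we prove it because one gain in [1] needs correcting (see Section 4). The other parts draw on several earlier ideas:

- Zador's quantization theorem [18] and classical quantization-error feedback;
- the high-resolution theory of causal coding for a single source [15];
- accumulation of distortion along a network, known for independent static sources [16];
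- an auxiliary Gaussian variable that creates conditional independence, in the spirit of Ozarow [17].

### Notation

We write $y(0:t)$ for $(y(0),\dots,y(t))$ and $\|y\|_M^2=\sum_{t<M}\mathbf E|y(t)|^2$. Subscripts such as $\le i$ and $>i$ select groups of subsystems. A filter is *stable* if it is proper and rational with all poles in the open unit disc. Filters start from rest. Entropy, differential entropy and mutual information are denoted by $\mathbf H$, $h$ and $\mathbf I$, and are measured in nats.

## 2 Problem Statement

The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\qquad x(0)=0. \tag{1}$$
The vectors $x,u,y$ have $N$ nonempty blocks, and $A,B,C$ are lower block triangular. Each $(A_{ii},B_{ii})$ is stabilizable and each $(C_{ii},A_{ii})$ is detectable. The pairs $(w(t),v(t))$ are independent zero-mean Gaussian vectors with covariance $\begin{bmatrix}W&U\\U^T&V\end{bmatrix}\succ0$. The cost is
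$$J=\limsup_{M\to\infty}\frac1M\|q\|_M^2,\qquad q=\begin{bmatrix}Q&S\\S^T&R\end{bmatrix}^{1/2}\begin{bmatrix}x\\u\end{bmatrix},\qquad \begin{bmatrix}Q&S\\S^T&R\end{bmatrix}\succ0 .$$

With *perfect links*, a strategy consists of Borel maps
$$u_i(t)=\mu_{i,t}\big(y_{\le i}(0:t-1)\big). \tag{2}$$
This is the information pattern of [1]. Let $J^*$ be the infimum of $J$ over these strategies.

With *digital links*, system $i<N$ sends system $i+1$ a message $m_i(t)$ from a countable set. A strategy consists of Borel maps
$$\big(u_i(t),m_i(t)\big)=\mu_{i,t}\big(y_i(0:t-1),\,m_{i-1}(0:t)\big), \tag{3}$$
where $m_0$ and $m_N$ are absent. As in (2), information can be relayed within one sampling period. Let $J(r)$ be the infimum of $J$ over (3) subject to
$$\limsup_{M\to\infty}\frac1M\mathbf H\big(m_i(0:M-1)\big)\le r_i,\qquad i=1,\dots,N-1. \tag{4}$$
Every strategy (3) is of the form (2), so $J(r)\ge J^*$. Instantaneous prefix-free coding of the messages needs at least the rate on the left of (4), and at most one more bit per step.

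## 3 Solution for $N$ Interconnected Systems

Let $E_i$ and $F_i$ be the diagonal projections onto $u_{\ge i}$ and $y_{\le i}$. Let $\Pi$ and $P$ be the stabilizing solutions of the centralized Riccati equations
$$\Pi=A^T\Pi A+Q-L_1^TH_1L_1,\qquad H_1=R+B^T\Pi B,\qquad L_1=H_1^{-1}(A^T\Pi B+S)^T,$$
$$P=APA^T+W-K_N\Omega_NK_N^T,\qquad \Omega_N=V+CPC^T,\qquad K_N=(APC^T+U)\Omega_N^{-1}.$$
For gains satisfying $L_i=E_iL_i$ and $K_i=K_iF_i$, put $K_0=0$ and $A_i=A-BL_i-K_{i-1}C$. The coupled Riccati equations are, for $i=2,\dots,N$,
$$\begin{aligned}\Pi_i&=A_i^T\Pi_iA_i+(L_{i-1}-L_i)^TH_{i-1}(L_{i-1}-L_i),\\ 0&=E_i\big(B^T\Pi_iA_i+H_{i-1}(L_{i-1}-L_i)\big),\qquad H_i=H_{i-1}+B^T\Pi_iB,\end{aligned}\tag{5}$$
$$\begin{aligned}P_i&=A_iP_iA_i^T+(K_i-K_{i-1})\Omega_i(K_i-K_{i-1})^T,\\ 0&=\big(A_iP_iC^T+(K_i-K_{i-1})\Omega_i\big)F_{i-1},\qquad \Omega_{i-1}=\Omega_i+CP_iC^T.\end{aligned}\tag{6}$$

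Let $u=\mathcal Ky$ be the optimal perfect-link controller of Theorem 1(a) below. We attach three kinds of data to link $i$.

- **Rank.** Let $d_i$ be the normal rank of $\mathcal K_{>i,\le i}$, and let $D_i=\lim_{z\to\infty}z\mathcal K_{>i,i}(z)$.
- **Source.** Take a stable left coprime factorization $\mathcal K_{>i,>i}=\mathcal M^{-1}\mathcal N$ with $\mathcal M(\infty)=I$. Let $s_i$ be the signal $\mathcal Mu_{>i}-\mathcal Ny_{>i}$ in the loop closed by $\mathcal K$. If $\mathcal K_{>i,>i}$ is stable, one may take $s_i=\mathcal K_{>i,\le i}y_{\le i}$. Let $\Sigma_i$ be the steady-state error covariance for predicting $s_i(t)$ from its own past.
- **Weight.** Let $a^T\Theta_ia$ be the least value of $\sum_{t\ge0}|q(t)|^2$ over noise-free trajectories with $x(0)=0$, $u_{<i}\equiv0$ and $u_{>i}(0)=a$. To compute $\Theta_i$, form the matrix $R+B^T\Pi B$ for the subplant $i,\dots,N$ and take the Schur complement that eliminates $u_i$.

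Finally, Zador's entropy-constrained constant is
$$b_d=\inf_\psi\ \mathbf E|X-\psi(X)|^2\,\mathrm e^{2\mathbf H(\psi(X))/d},$$
where $X$ is uniform on $[0,1)^d$ and $\psi$ takes countably many values. It is known that $b_1=1/12$ and $d/(2\pi\mathrm e)\le b_d\le d/12$.

### 3.1 Main Result

**Theorem 1.** *Under the assumptions of Section 2, the following hold.*

*(a) The cost $J^*$ is attained by a stabilizing linear time-invariant controller, whose transfer function $\mathcal K$ is unique. If (5)–(6) have a solution with every $A_i$ Schur stable, then $\mathcal K$ is given by $\hat z_0=0$, $\hat u_0=0$, $u=\hat u_N$ and*
$$\hat z_i(t+1)=A\hat z_i(t)+B\hat u_i(t)+K_i\big(y(t)-C\hat z_i(t)\big),\qquad \hat u_i=\hat u_{i-1}-L_i(\hat z_i-\hat z_{i-1}). \tag{7}$$

*(b) There are positive constants $c',c'',r_0$, depending on the problem data, such that whenever all $r_i\ge r_0$,*
$$c'\sum_{i:\,d_i>0}\mathrm e^{-2r_i/d_i}\ \le\ J(r)-J^*\ \le\ c''\sum_{i:\,d_i>0}\mathrm e^{-2r_i/d_i}.$$

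*(c) Suppose that, for every $i<N$, the matrix $D_i$ has full row rank, and so does the transfer matrix from $(w,v)$ to $s_i$ at every finite $z$ with $|z|\ge1$. Then $d_i=\dim u_{>i}$ and, as $\min_ir_i\to\infty$,*
$$J(r)-J^*=(1+o(1))\sum_{i=1}^{N-1}c_i\,\mathrm e^{-2r_i/d_i},\qquad c_i=2\pi\mathrm e\,b_{d_i}\det(\Theta_i\Sigma_i)^{1/d_i}.$$

Parts (b) and (c) do not assume that (5)–(6) are solvable. Changing the coprime factorization multiplies $s_i$ by a stable, stably invertible filter equal to $I$ at infinity. This affects neither $\Sigma_i$ nor the hypothesis of (c).

### 3.2 Optimal Controller Derivation

#### 3.2.1 Cost Decomposition

Choose block diagonal $K^\circ,L^\circ$ such that $A-K^\circ C$ and $A-BL^\circ$ are Schur stable. For any strategy, define
$$x^\circ(t+1)=Ax^\circ(t)+Bu(t)+K^\circ\rho(t),\qquad \rho=y-Cx^\circ,\qquad \delta=u+L^\circ x^\circ .$$
The error $x-x^\circ$ has state matrix $A-K^\circ C$ and input $w-K^\circ v$. Hence $\rho$ is a stable filter of the noise and does not depend on the strategy. This filter has the constant right inverse $(w,v)=(K^\circ\rho,\rho)$. So there is $\eta>0$ with
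$$\operatorname{Cov}\rho(0:t)\succeq\eta I\quad\text{for all }t. \tag{8}$$
The same bound holds for any coordinates of $\rho$ conditioned on any others.

We have $q=q^\circ+T\delta$, where $q^\circ$ is a stable filter of the noise and $T$ is stable. The filter $T$ has a stable left inverse: without noise, $q$ determines $u$ and $y=Cx$, and $\delta$ is a stable filter of these.

Minimize the steady-state value of $\mathbf E|q|^2$ over $\delta=\Gamma\rho$, with $\Gamma\in\mathcal H_2$ strictly causal and lower block triangular. Stacking the free entries of $\Gamma$, as in [4], gives an unconstrained $\mathcal H_2$ problem. Its weight is rational, and is positive definite on the unit circle because of the two one-sided inverses. By spectral factorization, the minimizer $\Gamma$ is unique and stable.

Put $e=\delta-\Gamma\rho$, and let $\mathcal K$ be the controller defined by $e=0$. Then $q=q^*+Te$, where $q^*$ is the response under $\mathcal K$. Extend the noise to negative times, and mark stationary versions of signals by a bar. With $T_k$ the impulse response of $T$, the minimizer is characterized by
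$$\mathbf E\,\gamma_i(t)\bar\rho_j(t')^T=0\quad(j\le i,\ t'<t),\qquad \gamma(t)=\sum_{k\ge0}T_k^T\bar q^*(t+k). \tag{9}$$

The map $\mathcal G:(u,y)\mapsto(e,\rho)$ is stable, has a stable inverse, and equals $I$ at infinity. It is lower block triangular when signals are grouped by subsystem. By induction on $t$, the variables $u_i(t)$, $e_i(t)$ and $m_i(t)$ are functions of $\rho_{\le i}(0:t-1)$.

**Lemma 1.** *We have $J^*=\mathbf E|\bar q^*(0)|^2$, and every strategy (2) of finite cost satisfies*
$$J=J^*+\limsup_{M\to\infty}\frac1M\|Te\|_M^2 .$$

*Proof.* The cross term in $\|q^*+Te\|_M^2$ is $2\sum_{t<M}\mathbf E\,e(t)^T\gamma^M(t)$, where $\gamma^M(t)=\sum_{k<M-t}T_k^Tq^*(t+k)$. For some $\beta<1$, the difference $\gamma^M(t)-\gamma(t)$ is $O(\beta^t+\beta^{M-t})$ in $L^2$.

The difference $\bar\rho-\rho$ depends only on noise at negative times. So (9) gives $\mathbf E\,\gamma_i(t)\rho_j(t')^T=O(\beta^{t+t'})$ for $j\le i$ and $0\le t'<t$. By Gaussianity and (8), the conditional mean $\mathbf E[\gamma_i(t)\mid\rho_{\le i}(0:t-1)]$ is $O(\beta^t)$ in $L^2$.

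The cross term is therefore $O(\|e\|_M)$, which is $O(\|Te\|_M)$. Also $\|q^*\|_M^2=M\,\mathbf E|\bar q^*(0)|^2+O(1)$. Divide by $M$ and note that $e=0$ is admissible. ∎

Every stabilizing linear time-invariant controller of the form (2) can be written as $\delta=\Gamma\rho$ with an admissible stable $\Gamma$. Indeed, $x^\circ$ obeys the plant equations with noise $(K^\circ\rho,\rho)$. This proves the first assertion of (a).

#### 3.2.2 State and Controller Estimation

We show that (7) is stabilizing and satisfies (9). Put $\zeta_i=\hat z_i-\hat z_{i-1}$, $\zeta_{N+1}=x-\hat z_N$ and $\nu_i=F_i(y-C\hat z_i)$. Then
$$\zeta_i(t+1)=A_i\zeta_i(t)+(K_i-K_{i-1})\nu_i(t),\qquad \nu_{i-1}=F_{i-1}(C\zeta_i+\nu_i),$$
and $\zeta_{N+1}$ is the centralized Kalman error. The closed loop is block triangular in these coordinates, so it is stable.

Work in steady state, and let $\mathcal V_i(t)$ be the closed span of $\nu_i(t')$, $t'<t$. The innovation $\nu_N$ is white with covariance $\Omega_N$, and $\zeta_{N+1}(t)\perp\mathcal V_N(t)$.

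Suppose that $i\ge2$ and $\nu_i$ is white with covariance $F_i\Omega_iF_i$. By (6), $\operatorname{Cov}\zeta_i=P_i$ and $\mathbf E\,\zeta_i(t+1)\nu_{i-1}(t)^T=0$. The recursion for $\zeta_i$ then gives $\zeta_i(t)\perp\mathcal V_{i-1}(t)$. It follows that $\nu_{i-1}$ is white with covariance $F_{i-1}\Omega_{i-1}F_{i-1}$.

Since $\mathcal V_{i-1}(t)\subseteq\mathcal V_i(t)$, descending induction gives $\zeta_k(t)\perp\mathcal V_i(t)$ for all $k>i$. Moreover, $\mathcal V_i(t)$ contains the past of $(u_{\le i},y_{\le i})$, and hence the past of $\rho_{\le i}$.

Fix a scalar $\phi\in\mathcal V_i(0)$. We compare two decaying noise-free trajectories on $t\ge0$.

- The first is obtained by correlating each closed-loop signal with $\phi$, for example $x^\phi(t)=\mathbf E[\phi x(t)]$.
- The second, marked by a prime, is the response to an impulse in one coordinate of $\delta_i$. It has $x'(0)=0$, $u'_{<i}=0$ and $y'_{<i}=0$. It therefore satisfies (7) for indices $j<i$, with $\hat z'_j=0$ and $\hat u'_j=0$.

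For either trajectory put $\tilde x_j=x-\hat z_{j-1}$ and $\tilde u_j=u-\hat u_{j-1}+L_j\tilde x_j$. For $2\le j\le i$,
$$\tilde u_j=E_j\tilde u_j,\qquad \tilde x_j(t+1)=A_j\tilde x_j(t)+B\tilde u_j(t),\qquad \tilde u_{j-1}=(L_{j-1}-L_j)\tilde x_j+\tilde u_j .$$
By (5), the difference $\tilde u_{j-1}^{\phi T}H_{j-1}\tilde u'_{j-1}-\tilde u_j^{\phi T}H_j\tilde u'_j$ is the one-step decrease of $\tilde x_j^{\phi T}\Pi_j\tilde x'_j$. Likewise, $q^{\phi T}q'-\tilde u_1^{\phi T}H_1\tilde u'_1$ is the one-step decrease of $x^{\phi T}\Pi x'$. These decreases sum to zero over $t\ge0$, so
$$\sum_{t\ge0}q^{\phi}(t)^Tq'(t)=\sum_{t\ge0}\tilde u_i^{\phi}(t)^TH_i\tilde u'_i(t).$$
In the closed loop, $\tilde u_i$ is a linear combination of the $\zeta_k$ with $k>i$. Thus $\tilde u_i^\phi=0$. The left side is the chosen coordinate of $\mathbf E[\phi\gamma_i(0)]$, so (9) holds. This completes the proof of (a).

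#### 3.2.3 The Signal Carried by a Link

Fix a link $i$ and a strategy (3). Put $(\hat s,\hat\rho)=\mathcal G_{>i,>i}(u_{>i},y_{>i})$. The properties of $\mathcal G$ give
$$\hat s=\mathcal S_i\rho_{\le i}+e_{>i}+Ge_{\le i},\qquad \hat\rho=\rho_{>i}+G'\rho_{\le i}+G''e_{\le i}, \tag{10}$$
where $\mathcal S_i,G,G',G''$ are stable and strictly causal. Induction on $t$, using (3), shows that
$$\hat s(t)\ \text{ is a function of }\ m_i(0:t)\ \text{ and }\ \hat\rho(0:t-1). \tag{11}$$

Since $\mathcal G_{>i,>i}$ has a stable inverse, its rows that define $\hat s$ form a left coprime factorization of $\mathcal K_{>i,>i}$. Setting $e=0$ shows that we may take $s_i=\mathcal S_i\rho_{\le i}$.

It also shows that $\mathcal S_i=\mathcal M\mathcal K_{>i,\le i}\mathcal Y$, where $\mathcal Y$ maps $\rho_{\le i}$ to $y_{\le i}$ under $\mathcal K$. Both $\mathcal M$ and $\mathcal Y$ equal $I$ at infinity. So $\mathcal S_i$ has normal rank $d_i$, and the coefficient of $\rho_i(t-1)$ in $s_i(t)$ is $D_i$.

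For the constructions, write $e=g_1+\dots+g_N$, where $g_k$ is the contribution of $(u_k,y_k)$. System $k$ can compute $g_k$, and its blocks with index below $k$ vanish. The only current signal in $g_k(t)$ is $u_k(t)$, which enters block $k$ with coefficient $I$. By (10),
$$-(g_1+\dots+g_i)_{>i}=s_i+Ge_{\le i}. \tag{12}$$

### 3.3 Finding the Exponents

We prove (b). Stable scalar filters form a principal ideal domain [19]. The Smith form therefore gives a stable factorization $\mathcal S_i=\mathcal A_i\mathcal B_i$, where $\mathcal A_i$ has $d_i$ columns and a stable left inverse $\mathcal A_i^\dagger$, and $\mathcal B_i$ has full normal row rank.

**Upper bound.** Take steps $\alpha_i\le1$ for the links with $d_i>0$, and let $\alpha$ be the largest (zero if there are none). Put $a_0=0$. System $i$ knows a signal $a_{i-1}$, with blocks $i,\dots,N$, and chooses $u_i$ so that $(g_i)_i=(a_{i-1})_i$. It sends $\mathcal A_i^\dagger(a_{i-1}-g_i)_{>i}$ rounded to the grid $\alpha_i\mathbb Z^{d_i}$. System $i+1$ applies $\mathcal A_i$ to the message to obtain $a_i$. If $d_i=0$, nothing is sent and $a_i=0$.

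We claim that $e_{\le i}$ and $a_i-s_i$ are $O(\alpha)$, uniformly in time and in the noise. If this holds for $i-1$, then (12) gives $e_i=O(\alpha)$ and $(a_{i-1}-g_i)_{>i}=s_i+O(\alpha)$. Since $\mathcal A_i\mathcal A_i^\dagger s_i=s_i$, the claim follows for $i$.

Lemma 1 now gives $J-J^*=O(\alpha^2)$. The rounded signals have bounded second moments, so $\mathbf H(m_i(t))\le d_i\ln(1/\alpha_i)+O(1)$. Taking $\alpha_i$ to be a sufficiently large constant times $\mathrm e^{-r_i/d_i}$ proves the upper bound.

**Lower bound.** Let a strategy satisfy (4) and $J-J^*<\varepsilon\le1$, and let $d_i>0$. Consider all signals on the times $0:M-1$, with $M$ large. Then $\|e\|_M^2=O(\varepsilon M)$.

Put $Z=\rho_{>i}-\mathbf E[\rho_{>i}\mid\rho_{\le i}]$. It is independent of $\rho_{\le i}$ and has covariance at least $\eta I$. By (10), $\hat\rho=\Phi+Z$, where $\Phi$ is a function of $\rho_{\le i}$ and $\mathbf E|\Phi|^2=O(M)$.

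Let $\bar\sigma=\mathcal B_i\bar\rho_{\le i}$ and $\hat\sigma=\mathcal A_i^\dagger\hat s$. By (11),
$$\mathbf I(\bar\sigma;\hat\sigma)\le\mathbf H(m_i(0:M-1))+\mathbf I(\Phi;\Phi+Z)\le\mathbf H(m_i(0:M-1))+\frac{\mathbf E|\Phi|^2}{2\eta}.$$
The spectral density of $\bar\sigma$ is rational and nonsingular almost everywhere, so its entropy rate $h_\sigma$ is finite. Also $\|\bar\sigma-\hat\sigma\|_M^2=O(\varepsilon M)$ by (10). The Gaussian maximum-entropy bound gives
$$\mathbf I(\bar\sigma;\hat\sigma)\ge Mh_\sigma-h(\bar\sigma-\hat\sigma)\ge\frac{Md_i}{2}\ln\frac1\varepsilon-O(M).$$
Hence $r_i\ge\frac{d_i}2\ln(1/\varepsilon)-O(1)$, with a constant independent of the strategy. This holds for each link. Strategies with $J-J^*\ge1$ satisfy the lower bound trivially when $c'\le1/N$. This proves (b).

### 3.4 Finding the Encoders and Controllers

We now assume the hypothesis of (c) and prove its upper bound. The rank condition on $D_i$ gives $d_i=\dim u_{>i}$. The filter from the noise to $s_i(t+1)$ has full row rank on $|z|\ge1$, including infinity. It therefore has a stable right inverse [19], and $\Sigma_i\succ0$.

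**Error filters.** Let $\Xi_i$ be the stable filter whose response to an impulse $a$ is the signal $e$ along the minimizing trajectory in the definition of $\Theta_i$. Its blocks with index below $i$ vanish, and $(\Xi_i)_{>i}(\infty)=I$. A minimizing trajectory is orthogonal to all feasible variations, and delayed copies of these trajectories are such variations. Therefore
$$(T\Xi_i)^*(T\Xi_i)=\Theta_i\quad\text{on the unit circle}. \tag{13}$$

**Quantizers.** Fix $\tau>0$. Choose a quantizer $\psi_i$ of the unit cube whose mean-square error $\Delta_i$ and entropy $\kappa_i$ satisfy $\Delta_i\mathrm e^{2\kappa_i/d_i}<(1+\tau)b_{d_i}$. By merging cells of small total volume and moving each value to the centroid of its cell, we may assume that it has finitely many cells and zero mean error. Extend it by $\psi_i(\xi+k)=\psi_i(\xi)+k$ for $k\in\mathbb Z^{d_i}$.

Define $\alpha_i$ by
$$r_i=\kappa_i+\tfrac12\ln\det(2\pi\mathrm e\,\Theta_i\Sigma_i)-d_i\ln\alpha_i+\tau, \tag{14}$$
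and put $\alpha=\max_i\alpha_i$, which tends to zero.

**Strategy.** With $a_0=0$, system $i<N$ computes, in this order,
$$\xi_i=(a_{i-1}-g_i)_{>i}+\big((\Xi_i)_{>i}-I\big)n_i,\qquad a_i=\alpha_i\Theta_i^{-1/2}\psi_i\big(\Theta_i^{1/2}\xi_i/\alpha_i\big),\qquad n_i=a_i-\xi_i .$$
The first expression uses only past values of $u_i$, $y_i$ and $n_i$. The message names the integer cube that contains $\Theta_i^{1/2}\xi_i/\alpha_i$ and the cell within that cube, so it determines $a_i$. System $i$ then chooses $u_i$ so that
$$(g_i)_i=(a_{i-1})_i+(\Xi_in_i)_i .$$
System $N$ uses this rule without the last term.

Adding these relations gives $e=\sum_i\Xi_in_i$. Each $n_i$ is uniformly $O(\alpha_i)$, so (12) gives $a_i=s_i+O(\alpha)$.

**Cost.** Fix $1\le t<M$, and condition on $\rho_{<i}(0:M-1)$ and $\rho_i(0:t-2)$. Then $\xi_i(t)$ equals $D_i\rho_i(t-1)$ plus a constant. By (8), it is Gaussian with covariance at least $\eta D_iD_i^T\succ0$.

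By Poisson summation, the fractional part of $\Theta_i^{1/2}\xi_i(t)/\alpha_i$ has density $1+o(1)$, uniformly in $t$, $M$ and the conditioning. So $n_i(t)$ has conditional mean $o(\alpha_i)$, and
$$\mathbf E\,n_i(t)^T\Theta_in_i(t)=(1+o(1))\alpha_i^2\Delta_i .$$
For $j<i$, the signal $T\Xi_jn_j$ is a function of $\rho_{<i}$. Its average correlation with $T\Xi_in_i$ is therefore $o(\alpha_i\alpha_j)$. Lemma 1 and (13) give
$$J-J^*\le(1+o(1))\sum_i\alpha_i^2\Delta_i. \tag{15}$$

**Rate.** The cell index has entropy $\kappa_i+o(1)$. Add an independent uniform vector on the unit cube to the cube index, multiply by $\alpha_i$, and call the result $\xi'$. Given past messages, the cube index has entropy $h(\xi'\mid m_i(0:t-1))-d_i\ln\alpha_i$.

We have $\xi'=\Theta_i^{1/2}s_i(t)+O(\alpha)$, and past messages determine the past of $s_i$ up to $O(\alpha)$. Apply to them a fixed finite linear predictor whose steady-state error covariance is sufficiently close to $\Sigma_i$. The maximum-entropy bound gives
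$$\limsup_{t\to\infty}h(\xi'\mid m_i(0:t-1))\le\tfrac12\ln\det(2\pi\mathrm e\,\Theta_i\Sigma_i)+\tau/2+o(1).$$
So (4) holds at high rates. Substituting (14) into (15) and letting $\tau\to0$ proves the upper bound in (c).

### 3.5 Finding the Matching Lower Bound

We use Zador's theorem in the Lagrangian form of [18]. For a fixed nondegenerate Gaussian vector $X\in\mathbb R^d$, as $\lambda\to0$,
$$\inf_\psi\Big(\mathbf H(\psi(X))+\frac{\mathbf E|X-\psi(X)|^2}{\lambda}\Big)=h(X)+\frac d2\ln\frac{2\mathrm e\,b_d}{d\lambda}+o(1), \tag{16}$$
where $\psi$ ranges over quantizers with countably many values. We also use the lower semicontinuity of mutual information under weak convergence [20], and the following bound on the value of side information.

**Lemma 2.** *Let $X$ be square integrable. Let $Z$ be Gaussian with covariance at least $\eta I$ and independent of $(X,\Phi,\Lambda)$. Let $(X',\Phi')$ be a conditionally independent copy of $(X,\Phi)$ given $\Lambda$. Every estimate $\hat X$ based on $(\Lambda,\Phi+Z)$ satisfies*
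$$\mathbf E|X-\hat X|^2\ge\tfrac12\,\mathbf E\Big[|X-X'|^2\mathrm e^{-|\Phi-\Phi'|^2/(4\eta)}\Big].$$

*Proof.* Condition on $\Lambda$. Let $p_\Phi$ be the density of $\Phi+Z$ given $\Phi$, and let $p=\mathbf E\,p_\Phi$. Writing the posterior variance as half the mean-square distance between two posterior samples, the least error is
$$\tfrac12\mathbf E\Big[|X-X'|^2\int p_\Phi p_{\Phi'}/p\Big].$$
By the Cauchy–Schwarz inequality, $\int p_\Phi p_{\Phi'}/p\ge\big(\int\sqrt{p_\Phi p_{\Phi'}}\big)^2\ge\mathrm e^{-|\Phi-\Phi'|^2/(4\eta)}$. ∎

**Step 1: reduction to a block.** Fix an integer $\ell$. Below, $o(1)$ refers to $\min_ir_i\to\infty$ with $\ell$ fixed. By (b), $J(r)-J^*$ is positive and tends to zero. By Lemma 1, we can choose a strategy and a large multiple $M$ of $\ell$ such that
$$\mathbf H(m_i(0:M))\le M(r_i+o(1)),\qquad \|Te\|_{M+1}^2\le M\varepsilon,\qquad \varepsilon=(1+o(1))(J(r)-J^*).$$

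Draw $t_0$ uniformly from $\{0,\ell,\dots,M-\ell\}$, independently of the noise. Let $\mathcal P$ consist of $t_0$ and all noise before $t_0$. It determines all inputs and messages up to time $t_0$. From now on, count time from $t_0$. Then
$$\mathbf H(m_i(1:\ell)\mid\mathcal P)\le\ell(r_i+o(1)),\qquad \sum_{t=1}^\ell\mathbf E|(Te)(t)|^2\le\ell\varepsilon. \tag{17}$$
Every fixed stable filter of $e$ also has mean square $O(\varepsilon)$ on this block.

Let $\tilde\rho$ and $\tilde s_i$ be the parts of $\rho(0:\ell-1)$ and $s_i(1:\ell)$ produced by the noise from time $0$ on. They are independent of $\mathcal P$ and have a fixed Gaussian law. By (8), we can enlarge the probability space and write
$$\tilde\rho=\chi+f,$$
where $\chi$ is Gaussian, $f$ is Gaussian with covariance $\eta I$, and $\mathcal P,\chi,f$ are independent. Let $f_i(t)$ denote the part of $f$ in $\rho_i(t-1)$. Given $(\mathcal P,\chi)$, the variables $e_j(t)$ and $m_j(t)$ depend only on the $f_k(t')$ with $k\le j$ and $t'\le t$.

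**Step 2: dividing the cost among the links.** Starting from $(\mathcal P,\chi)$, reveal $f_1(1),\dots,f_1(\ell)$, then $f_2(1),\dots,f_2(\ell)$, and so on. Let $\mathcal F_{it}$ be the information just before $f_i(t)$ is revealed, and put
$$\nabla_{it}=\mathbf E[\,\cdot\mid\mathcal F_{it},f_i(t)]-\mathbf E[\,\cdot\mid\mathcal F_{it}].$$
These are mutually orthogonal projections. By independence, $\nabla_{it}e_j(t')=0$ if $j<i$ or $t'<t$.

Consequently, $\nabla_{it}Te=T\nabla_{it}e$ is the output of a noise-free trajectory with $x(t)=0$, $u_{<i}\equiv0$ and $u_{>i}(t)=\nabla_{it}e_{>i}(t)$. Define $\Theta_{i,k}$ in the same way as $\Theta_i$, but with the cost summed over the times $0,\dots,k$. Then $\Theta_{i,k}\succ0$, and $\Theta_{i,k}\to\Theta_i$ by convergence of the Riccati recursion. Bessel's inequality and (17) give
$$\sum_{i<N}\varepsilon_i\le\varepsilon,\qquad \varepsilon_i=\frac1\ell\sum_{t=1}^\ell\mathbf E\big|\Theta_{i,\ell-t}^{1/2}\nabla_{it}e_{>i}(t)\big|^2. \tag{18}$$

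**Step 3: each share is a quantization error.** Fix $i$ and put $X(t)=D_if_i(t)$. By (10) and (11), $\hat s(t)$ is a function of $\mathcal F_{it}$, $m_i(t)$ and $f_{>i}$. The quantity $s_i(t)+(Ge_{\le i})(t)-X(t)$ is determined by $\mathcal F_{it}$. Averaging over the independent variables $f_{>i}$ gives
$$\nabla_{it}e_{>i}(t)=\hat X(t)-X(t),$$
where $\hat X(t)$ is a function of $\mathcal F_{it}$ and $m_i(t)$.

Let $\omega$ consist of $\chi$, $f_{<i}(1:\ell)$, and the orthogonal projections of $f_i(1),\dots,f_i(\ell)$ onto $\ker D_i$. The collection $(\mathcal P,\omega,X(1:t-1))$ determines $\mathcal F_{it}$ and the earlier messages, and is independent of $X(t)$. Given this collection, $m_i(t)$ is a function of $X(t)$, so $\hat X(t)$ is a quantizer of $X(t)$. In particular $\varepsilon_i>0$.

Apply (16) to $\Theta_{i,\ell-t}^{1/2}X(t)$ with $\lambda=2\varepsilon_i/d_i$, which tends to zero. Average over the conditioning and sum over $t$. The chain rule gives
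$$\mathbf H(m_i(1:\ell)\mid\mathcal P,\omega)\ge h(X(1:\ell))+\frac12\sum_{k<\ell}\ln\det\Theta_{i,k}+\frac{\ell d_i}2\ln\frac{b_{d_i}}{\varepsilon_i}-o(1). \tag{19}$$
Since $\tilde s_i(t)-X(t)$ is linear in $\omega$ and $X(1:t-1)$, we have $h(X(1:\ell))=h(\tilde s_i\mid\omega)$.

**Step 4: the information carried about $\omega$.** Put $\Lambda=(\mathcal P,m_i(1:\ell))$ and $Z=\tilde\rho_{>i}-\mathbf E[\tilde\rho_{>i}\mid\tilde\rho_{\le i}]$. Then $Z$ is independent of $(\mathcal P,\tilde\rho_{\le i})$ and has covariance at least $\eta I$.

By (10), $\hat\rho(0:\ell-1)$ equals $\Phi+Z$ plus a function of $\mathcal P$. Here $\Phi$ is a fixed linear function of $\tilde\rho_{\le i}$ and $e_{\le i}(1:\ell)$, so $\mathbf E|\Phi|^2=O(1)$. All signaling through the plant during the block is contained in $\Phi$.

By (10) and (11), $\tilde s_i$ can be estimated from $(\Lambda,\Phi+Z)$ with mean-square error $O(\varepsilon)$. Draw $(\tilde s_i',\Phi')$ from the conditional law of $(\tilde s_i,\Phi)$ given $\Lambda$, conditionally independently of everything else. Since $\Phi-\Phi'$ is bounded in $L^2$, Lemma 2 shows that $\tilde s_i'-\tilde s_i\to0$ in probability.

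Thus $(\omega,\tilde s_i')$ converges in law to $(\omega,\tilde s_i)$. Independence of $\omega$ and $\mathcal P$, data processing and lower semicontinuity give
$$\mathbf I(\omega;m_i(1:\ell)\mid\mathcal P)=\mathbf I(\omega;\Lambda)\ge\mathbf I(\omega;\tilde s_i')\ge\mathbf I(\omega;\tilde s_i)-o(1). \tag{20}$$

**Step 5: conclusion.** The left sides of (19) and (20) add up to $\mathbf H(m_i(1:\ell)\mid\mathcal P)$. By (17),
$$r_i\ge\frac{h(\tilde s_i)}{\ell}+\frac1{2\ell}\sum_{k<\ell}\ln\det\Theta_{i,k}+\frac{d_i}2\ln\frac{b_{d_i}}{\varepsilon_i}-o(1). \tag{21}$$

The stable right inverse noted in Section 3.4 bounds $\operatorname{Cov}\tilde s_i$ below by a positive multiple of $I$, uniformly in $\ell$. The stationary covariance of $s_i(1:\ell)$ exceeds $\operatorname{Cov}\tilde s_i$ by a positive semidefinite matrix of bounded trace. Their log-determinants therefore differ by a bounded amount. The stationary one is at least $\ell\ln\det\Sigma_i$.

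So, as $\ell\to\infty$, the sum of the first two terms on the right of (21) has lower limit at least $\frac12\ln\det(2\pi\mathrm e\,\Theta_i\Sigma_i)$. Given $\tau>0$, fix $\ell$ sufficiently large. Then (21) yields $\varepsilon_i\ge(1-\tau)c_i\mathrm e^{-2r_i/d_i}$ for every link at all sufficiently high rates. Summing and using (18) proves the lower bound in (c). This completes the proof of Theorem 1. ∎

## 4 Discussion

Under the hypothesis of (c), the links contribute additively to leading order. The weight $\Theta_i$ is a Schur complement because the sender knows its quantization error and can offset part of it with its own input. The covariance $\Sigma_i$ is a prediction error given the past of $s_i$ alone. Downstream measurements influence $\mathcal K$, but neither they nor signaling through the plant reduce the leading cost of transmitting $s_i$.

As an example, take $N=2$, $0<a<1$, $W=V=R=I$, $S=U=0$ and
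$$A=\begin{bmatrix}a&0\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad C=\begin{bmatrix}1&0\\1&0\end{bmatrix},\quad Q=\begin{bmatrix}2&1\\1&1\end{bmatrix}.$$
For $j=1,2$, let $p_j>0$ solve $p_j=1+a^2p_j/(1+jp_j)$, and put $k=ap_2/(1+2p_2)$. The centralized optimum is $u_1=0$, $u_2=-\frac a2\hat x_1$, where $\hat x_1$ is the Kalman estimate of $x_1$ from both measurements. It satisfies (2), so
$$\mathcal K_{21}=\mathcal K_{22}=-\frac{ak/2}{z-a+2k}.$$
Part (c) applies with $\Theta_1=2$ and $\Sigma_1=(ak/2)^2(1+p_1)$, and gives
$$J(r)-J^*\sim\frac{\pi\mathrm e}{12}\,a^2k^2(1+p_1)\,\mathrm e^{-2r_1}.$$

The same example shows why (5) differs from the corresponding equation of [1]. The formula for $L_2$ printed there has first entry $(a-k'-k'')/2$, where $(k',k'')^T$ is the Kalman gain of system 1. In the optimal loop,
$$k'+k''=\frac{a(p_1+p_2)}{2(1+p_1)}>0,$$
whereas the entry must be $a/2$. The derivation in [1] minimizes two parts of the cost separately, although the second controller changes the innovations that drive the first part.

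The hypothesis of (c) can be met for every $N$. For instance, let $A=B=C=0$ and $R=V=I$. Then $z\mathcal K$ is the lower block triangular part of $-S^TU$, and the hypothesis reduces to full row rank of each $D_i$.

That hypothesis does force $\dim y_i\ge\dim u_{>i}$. When it fails, part (b) still gives the exact order, but we have not determined the constants. The optimal strategy at a fixed finite rate also remains open.

## References

[1] A. Gattami and O. Khorsand, On optimal distributed output-feedback control over acyclic graphs, arXiv:1204.3876.

[2] H. S. Witsenhausen, A counterexample in stochastic optimum control, *SIAM J. Control* 6, 1968.

[3] Y.-C. Ho and K.-C. Chu, Team decision theory and information structures in optimal control problems, Part I, *IEEE Trans. Automat. Control* 17, 1972.

[4] M. Rotkowitz and S. Lall, A characterization of convex problems in decentralized control, *IEEE Trans. Automat. Control* 51, 2006.

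[5] L. Lessard and S. Lall, Optimal control of two-player systems with output feedback, arXiv:1303.3644.

[6] L. Lessard and A. Nayyar, Structural results and explicit solution for two-player LQG systems on a finite time horizon, arXiv:1303.3256.

[7] T. Tanaka and P. A. Parrilo, Optimal output feedback architecture for triangular LQG problems, arXiv:1403.4330.

[8] A. Nayyar and L. Lessard, Optimal control for LQG systems on graphs, Part I: Structural results, arXiv:1408.2551.

[9] H. You and K. Zhang, Joint communication-control strategy optimization with partially nested information structures: The linear-quadratic case, arXiv:2608.13535.

[10] G. Chen and D. Gündüz, The control plant as a communication channel: Implicit communication for decentralized LQG control, arXiv:2605.01903.

[11] S. Tatikonda, A. Sahai and S. Mitter, Stochastic linear control over a communication channel, *IEEE Trans. Automat. Control* 49, 2004.

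[12] T. Tanaka, P. Mohajerin Esfahani and S. Mitter, LQG control with minimum directed information: Semidefinite programming approach, *IEEE Trans. Automat. Control* 63, 2018.

[13] V. Kostina and B. Hassibi, Rate-cost tradeoffs in control, *IEEE Trans. Automat. Control* 64, 2019.

[14] O. Sabag, P. Tian, V. Kostina and B. Hassibi, Reducing the LQG cost with minimal communication, *IEEE Trans. Automat. Control* 68, 2023.

[15] T. Linder and R. Zamir, Causal coding of stationary sources and individual sequences with high resolution, *IEEE Trans. Inform. Theory* 52, 2006.

[16] Y. Yang, P. Grover and S. Kar, Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling, *IEEE Trans. Inform. Theory* 63, 2017.

[17] L. Ozarow, On a source-coding problem with two channels and three receivers, *Bell Syst. Tech. J.* 59, 1980.

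[18] R. M. Gray, T. Linder and J. Li, A Lagrangian formulation of Zador's entropy-constrained quantization theorem, *IEEE Trans. Inform. Theory* 48, 2002.

[19] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*, MIT Press, 1985.

[20] E. C. Posner, Random coding strategies for minimum entropy, *IEEE Trans. Inform. Theory* 21, 1975.
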